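# A SHORT CONVERGENCE PROOF FOR THE SEMISMOOTH NEWTON METHOD FOR A REGULARIZED FRICTION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Stadler's convergence results for the semismooth Newton method applied to a regularized friction problem with a bounded, symmetric, and coercive bilinear form. One energy estimate shows that each step multiplies the error by at most the regularization parameter $\gamma$ times the squared trace constant of the wrongly classified part of the boundary. This gives local superlinear convergence for every $\gamma>0$, and global convergence if $\gamma\|C\|<1$, where $C$ is the Neumann-to-Dirichlet operator. Under the latter condition, the same estimate gives the decay of Stadler's merit functional from the first computed iterate on. Two examples show that neither the condition on $\gamma$ nor the exclusion of the starting point can be removed in general.

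**Key words.** friction problem, semismooth Newton method, primal-dual active set algorithm, energy estimate

**AMS subject classifications.** 49M15, 65K05, 74M10

## 1. Introduction

We are concerned with a Newton-type method for the simplified friction problem

$$
\text{(P)}\qquad \min_{y\in Y}\ \frac12a(y,y)-(f,y)_{L^2(\Omega)}+g\int_{\Gamma_f}|\tau y|\,dx .
$$

Here $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded Lipschitz domain whose boundary $\Gamma$ consists of an open, possibly empty, part $\Gamma_0$ and its complement $\Gamma_f$. The space $Y$ contains the functions in $H^1(\Omega)$ that vanish on $\Gamma_0$, and $\tau$ is the trace on $\Gamma_f$. Throughout, $g>0$, $f\in L^2(\Omega)$, and $a(\cdot,\cdot)$ is a bounded, symmetric, and coercive bilinear form on $Y$. This is the setting of Stadler [9], where symmetry enters through the self-adjointness of the Neumann-to-Dirichlet operator $C$.

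In [9], problem (P) is regularized with a parameter $\gamma>0$ and solved by a semismooth Newton method (SS). The main result on this method has two parts:

- (SS) converges locally superlinearly for every $\gamma>0$ [9, Theorem 5.1].
- If $\gamma\|C\|<1$, it converges from every starting point, and a merit functional $M$ decreases strictly along the iterates [9, Theorem 5.4].

We prove both parts. The decrease of $M$ is asserted in [9] for the initial step as well. For arbitrary starting points this is false (section 5.2), and we prove it under the condition on the starting point that is used tacitly there. The augmented Lagrangian method of [9], and the variants of its active set method that differ from (SS), are not considered.

The two parts have separate proofs in [9]. The local one combines an abstract Newton theorem [3], the Newton differentiability of the max-function between different Lebesgue spaces [4, 10], a chain rule, and a blockwise bound for the inverse derivatives. The global one, related to a strategy of Ito and Kunisch [6], follows the nine possible transitions between active and inactive sets. It then uses a spectral inequality for $C^{-1}$, shows that the iterates converge, and identifies the limit.

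Shorter arguments are known for related statements. Schiela [8] derives local superlinear convergence in function space from the continuity of Nemytskii operators. Closest to the global part are [2, Theorem 3] and [1, Theorem 3.3]. These treat finite dimensional equations $P_{\mathcal K}(x)+Tx=b$, with $P_{\mathcal K}$ the projection onto a cone and $T$ symmetric positive definite. They obtain the contraction factor $\|T^{-1}\|$ by bounding the linearization error of the projection by the increment. For control constrained problems, global convergence under a condition corresponding to $\gamma\|C\|<3/4$ is stated in [5, Lemma 3.10].

We borrow the contraction idea from [1, 2]. The use of Hölder's inequality on the small set where a kink is crossed comes from the semismoothness proofs in [4, 10]. Our simplification is to keep track of this set inside the contraction argument, which in the energy norm gives

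$$
\|y^{k+1}-y_\gamma\|_a\le\gamma\,c(W_k)^2\,\|y^k-y_\gamma\|_a .
$$

Here $y_\gamma$ is the regularized solution, $W_k\subset\Gamma_f$ is the wrongly classified set, and $c(W_k)$ is the norm of the trace into $L^2(W_k)$. The factor never exceeds $\gamma\|C\|$, and it tends to zero with the error. Thus a separate local theory is unnecessary. We also observe that, along the iterates, $M$ is a squared distance to an interval, so that its decay follows from the same lemma without following any transitions. Beyond elementary Hilbert space and measure theory, only the Sobolev trace theorem is needed.

Sections 2 and 3 describe the regularized problem and the algorithm. The convergence proof is in section 4, and the two examples are in section 5.

## 2. The regularized problem

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Gamma_f)$, and $|W|$ for the surface measure of $W\subset\Gamma_f$. The space $Y$ carries the norm $\|v\|_a:=a(v,v)^{1/2}$, which is equivalent to the $H^1$-norm.

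**2.1. Optimality system.** Fix $\gamma>0$ and $\hat\lambda\in L^2(\Gamma_f)$. Let $P(t):=\max(-g,\min(g,t))$ and $H(t):=\int_0^tP(r)\,dr$. The regularization of (P) in [9] is

$$
(\mathrm P_\gamma)\qquad \min_{y\in Y}\ \frac12a(y,y)-(f,y)_{L^2(\Omega)}+\frac1\gamma\int_{\Gamma_f}H(\hat\lambda+\gamma\tau y)\,dx .
$$

We call $y\in Y$ the *state* of $\lambda\in L^2(\Gamma_f)$ if

$$
a(y,v)+(\lambda,\tau v)=(f,v)_{L^2(\Omega)}\quad\text{for all }v\in Y. \tag{2.1}
$$

With any pair $(y,\lambda)$ we associate

$$
u:=\hat\lambda+\gamma\tau y,\qquad \xi:=\gamma^{-1}(u-\lambda), \tag{2.2}
$$

and these variables inherit the indices of $y$ and $\lambda$.

The functional in $(\mathrm P_\gamma)$ is differentiable and strongly convex. Its unique minimizer $y_\gamma$ is therefore characterized by the Euler equation, which reads

$$
y_\gamma\text{ is the state of }\lambda_\gamma,\qquad \lambda_\gamma=P(u_\gamma). \tag{2.3}
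$$

The dual problem in [9] is to maximize $-\frac12\|y\|_a^2-\frac1{2\gamma}\|\lambda-\hat\lambda\|^2$ subject to (2.1) and $|\lambda|\le g$. This functional is strictly concave in $\lambda$ and has gradient $\xi$. Hence (2.3) also identifies $\lambda_\gamma$ as the dual solution.

**2.2. Trace constants.** For measurable $W\subset\Gamma_f$ put

$$
c(W):=\sup_{\|v\|_a\le1}\|\tau v\|_{L^2(W)},\qquad c_0:=c(\Gamma_f).
$$

On a bounded Lipschitz domain the trace maps $H^1(\Omega)$ continuously into $L^{2n/(n-1)}(\Gamma)$; see [7, Chapter 2]. By Hölder's inequality there is thus a constant $K$, independent of $W$, with

$$
c(W)\le K|W|^{1/(2n)}. \tag{2.4}
$$

Let $\tau^*$ be the adjoint of $\tau$ with respect to $a(\cdot,\cdot)$. The Neumann-to-Dirichlet operator is $C=\tau\tau^*$, and so

$$
\kappa:=\gamma\|C\|_{\mathcal L(L^2(\Gamma_f))}=\gamma c_0^2 .
$$

If $y$ is the state of $\lambda$, then $y-y_\gamma=-\tau^*(\lambda-\lambda_\gamma)$, whence

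$$
\|y-y_\gamma\|_a\le c_0\|\lambda-\lambda_\gamma\|. \tag{2.5}
$$

## 3. The algorithm

On each of the closed intervals

$$
(-\infty,-g],\qquad[-g,g],\qquad[g,\infty) \tag{3.1}
$$

the function $P$ agrees with an affine function, namely $-g$, $t$, and $g$, respectively. At each boundary point, the method replaces $P$ in (2.3) by the affine function selected by the current iterate.

**Algorithm (SS)**

1. Choose $y^0\in Y$, for instance the state of some $\lambda^0\in L^2(\Gamma_f)$, and put $k:=0$.
2. For $x\in\Gamma_f$ let $S_k(x)$ be an interval from (3.1) containing $u^k(x)$. Let $\ell_k(x,\cdot)$ be the corresponding affine function and $\chi_k(x)\in\{0,1\}$ its slope.
3. Find $\lambda^{k+1}$ and its state $y^{k+1}$ such that $\lambda^{k+1}=\ell_k(u^{k+1})$. Increase $k$ by one and return to step 2.

We suppress the argument $x$. Where $|u^k|=g$, any measurable choice of $S_k$ is allowed. The condition in step 3 can be written as

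$$
\lambda^{k+1}=P(u^k)+\gamma\chi_k\tau(y^{k+1}-y^k). \tag{3.2}
$$

Inserting it into (2.1) gives a linear problem with the coercive form $a(y,v)+\gamma(\chi_k\tau y,\tau v)$. Step 3 therefore has a unique solution.

This is the method of [9]. Indeed, if $y^k$ is the state of $\lambda^k$, then (3.2) becomes

$$
(I+\gamma\chi_kC)(\lambda^{k+1}-\lambda^k)=P(u^k)-\lambda^k,
$$

which is the Newton step of [9, section 4.2]. Since $\xi^k+\gamma^{-1}(\lambda^k\mp g)=\gamma^{-1}(u^k\mp g)$, it is also the primal-dual active set method of [9, section 4.1] with parameter $\sigma=\gamma^{-1}$. That method stops if $S_k=S_{k-1}$. In this case $\lambda^k=P(u^k)$ and all further iterates equal the solution, so we may omit the stopping test.

## 4. Convergence analysis

**4.1. The basic estimate.** The function $\ell_k-P$ vanishes on $S_k$, and its slopes lie in $\{-1,0,1\}$. Hence

$$
|\ell_k(t)-P(t)|\le\operatorname{dist}(t,S_k)\le|t-u^k|\qquad\text{for all }t\in\mathbb R. \tag{4.1}
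$$

The following lemma compares the new iterate with an arbitrary solution of (2.1). We shall apply it twice, first to $(y_\gamma,\lambda_\gamma)$ and later to $(y^k,\lambda^k)$.

**LEMMA 4.1.** *Let $y$ be the state of $\lambda$, and suppose that $s:=\lambda-\ell_k(u)$ vanishes outside a measurable set $W\subset\Gamma_f$. Then*

$$
\|y^{k+1}-y\|_a\le c(W)\|s\|,\qquad \|\lambda^{k+1}-\lambda\|\le(1+\kappa)\|s\|.
$$

*Proof.* Put $v:=y^{k+1}-y$. Since $\ell_k$ is affine, $\lambda^{k+1}-\lambda=\gamma\chi_k\tau v-s$. Subtracting the two state equations and testing with $v$ gives

$$
\|v\|_a^2=(s,\tau v)-\gamma\|\chi_k\tau v\|^2\le c(W)\,\|s\|\,\|v\|_a .
$$

This is the first bound. The second follows from $\gamma\|\tau v\|\le\gamma c_0\|v\|_a\le\kappa\|s\|$. □

We denote the error and the wrongly classified set by

$$
e^k:=y^k-y_\gamma,\qquad W_k:=\{x\in\Gamma_f:\ u_\gamma(x)\notin S_k(x)\}.
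$$

**COROLLARY 4.2.** *For every $\gamma>0$, $y^0\in Y$, and $k\ge0$,*

$$
\|e^{k+1}\|_a\le\gamma\,c(W_k)^2\,\|e^k\|_a, \tag{4.2}
$$

$$
\|\lambda^{k+1}-\lambda_\gamma\|\le(1+\kappa)\,\gamma\,c(W_k)\,\|e^k\|_a. \tag{4.3}
$$

*Proof.* By (4.1), the function $s=P(u_\gamma)-\ell_k(u_\gamma)$ vanishes outside $W_k$ and satisfies $|s|\le\gamma|\tau e^k|$. Thus $\|s\|\le\gamma c(W_k)\|e^k\|_a$. Now apply Lemma 4.1 to $(y_\gamma,\lambda_\gamma)$. □

**4.2. Local superlinear convergence.** As usual, $z^k\to z$ *superlinearly* means that $\|z^{k+1}-z\|\le\varepsilon_k\|z^k-z\|$ for large $k$, with $\varepsilon_k\to0$. This property is unaffected by passing to an equivalent norm.

**THEOREM 4.3.** *Let $\gamma>0$, and let $\|y^0-y_\gamma\|_a$ be sufficiently small. Then $y^k\to y_\gamma$ superlinearly in $Y$ and $\lambda^k\to\lambda_\gamma$ superlinearly in $L^2(\Gamma_f)$. In particular, this holds if $y^0$ is the state of $\lambda^0$ and $\|\lambda^0-\lambda_\gamma\|$ is sufficiently small.*

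*Proof.* Let $\rho(x)$ be the distance from $u_\gamma(x)$ to the set $\{-g,g\}\setminus\{u_\gamma(x)\}$. Then $\rho>0$ everywhere, also where $|u_\gamma|=g$. On $W_k$, the point of $S_k$ nearest to $u_\gamma$ is $g$ or $-g$ and differs from $u_\gamma$. Hence $\rho\le\operatorname{dist}(u_\gamma,S_k)\le\gamma|\tau e^k|$ on $W_k$, and Chebyshev's inequality yields

$$
|W_k|\le|\{\rho<t\}|+t^{-2}\gamma^2c_0^2\,\|e^k\|_a^2\qquad\text{for all }t>0 .
$$

The first term does not depend on the iterate and tends to zero as $t\to0$. By (2.4), for each $\varepsilon>0$ there is therefore a $\delta>0$ such that $\|e^k\|_a\le\delta$ implies $c(W_k)\le\varepsilon$.

Take $\varepsilon=(2\gamma)^{-1/2}$ and $\|e^0\|_a\le\delta$. By (4.2) and induction, every step at least halves the error. Thus $e^k\to0$, and consequently $c(W_k)\to0$. Now (4.2) gives the superlinear convergence of $y^k$, and (4.3) together with (2.5) gives that of $\lambda^k$. The last assertion also follows from (2.5). □

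**4.3. Conditional global convergence.** With $t^\pm:=\max(0,\pm t)$, the merit functional of [9, (5.5)] is

$$
M(\lambda,\xi):=\frac1{\gamma^2}\int_{\Gamma_f}|(\lambda-g)^+|^2+|(\lambda+g)^-|^2\,dx+\int_{\{\lambda\ge g\}}|\xi^-|^2\,dx+\int_{\{\lambda\le-g\}}|\xi^+|^2\,dx .
$$

We abbreviate $M_k:=M(\lambda^k,\xi^k)$. For $k\ge1$ we have

$$
\gamma\sqrt{M_k}=\|\operatorname{dist}(u^k,S_{k-1})\|. \tag{4.4}
$$

To see this, compare the integrands using $\lambda^k=\ell_{k-1}(u^k)$. Where $S_{k-1}=[-g,g]$, we have $\lambda^k=u^k$ and $\xi^k=0$. Where $S_{k-1}$ is the half-line with endpoint $\pm g$, we have $\lambda^k=\pm g$ and $\gamma\xi^k=u^k\mp g$.

**THEOREM 4.4.** *Suppose that $\kappa=\gamma\|C\|<1$, and let $y^0\in Y$ be arbitrary.*

(a) *The iterates $(y^k,\lambda^k,\xi^k)$ converge to $(y_\gamma,\lambda_\gamma,\xi_\gamma)$ strongly in $Y\times L^2(\Gamma_f)\times L^2(\Gamma_f)$, and $\|e^k\|_a\le\kappa^k\|e^0\|_a$.*

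(b) *For $k\ge1$ we have $M_{k+1}\le\kappa^2M_k$, and $M_{k+1}<M_k$ unless $(\lambda^k,\xi^k)=(\lambda_\gamma,\xi_\gamma)$.*

(c) *Assertion* (b) *also holds for $k=0$ if $y^0$ is the state of $\lambda^0$ and $\xi^0=0$ a.e. on $\{|\lambda^0|\ne g\}$.*

*Proof.* (a) Since $\gamma c(W_k)^2\le\kappa$, this follows from (4.2), (4.3), and (2.2).

(b) Apply Lemma 4.1 to $(y^k,\lambda^k)$, with $W=\Gamma_f$ and $s=\lambda^k-P(u^k)$. Together with (4.4) and (4.1) it gives

$$
\gamma\sqrt{M_{k+1}}\le\|u^{k+1}-u^k\|\le\gamma c_0\|y^{k+1}-y^k\|_a\le\kappa\|s\|.
$$

On the other hand, $s=\ell_{k-1}(u^k)-P(u^k)$, so $\|s\|\le\gamma\sqrt{M_k}$ by the first inequality in (4.1) and by (4.4). Hence $M_{k+1}\le\kappa^2M_k$. If $M_k=0$, then $s=0$, and $(y^k,\lambda^k)$ solves (2.3).

(c) Let $S_{-1}$ be the half-line in (3.1) with endpoint $\pm g$ where $\lambda^0=\pm g$, and $[-g,g]$ elsewhere. The corresponding affine function satisfies $\lambda^0=\ell_{-1}(u^0)$. Thus (4.4) and the proof of (b) apply to $k=0$. □

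The condition in (c) says that the starting point has the form of a computed iterate. The case distinction following (5.7) in [9] presupposes this form when $k=0$. The condition holds for the initialization with $\xi^0=0$ used in the numerical tests of [9].

## 5. Examples

We close by showing that the two restrictions in Theorem 4.4 are needed.

**5.1. Example 1: The bound on $\gamma$.** Let $\Gamma_0=\emptyset$, $f=0$, $\hat\lambda=0$, and

$$
a(y,v)=\int_\Omega\nabla y\cdot\nabla v\,dx+(\tau y,\tau v).
$$

This form is coercive on $H^1(\Omega)$. We have $\|\tau v\|\le\|v\|_a$, with equality for constants, so $\|C\|=1$ and $\kappa=\gamma$. The solution is $y_\gamma=0$, and the state of a constant $\lambda$ is the constant $-\lambda$.

If $\gamma>1$ and $y^0\equiv g$, then (SS) produces $y^k\equiv(-1)^kg$ and does not converge. The same happens for $\gamma=1$ if the half-lines are chosen where $|u^k|=g$, as in [9, section 4.2]. Thus the constant $1$ in the condition $\gamma\|C\|<1$ cannot be increased.

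**5.2. Example 2: The initial step.** Let $|\Gamma_f|>0$, $f=0$, and $\hat\lambda\equiv g$, with any $\gamma>0$. Start from $\lambda^0=0$ and its state $y^0=0$, which is admissible for both formulations of the method in [9].

Since $|\lambda^0|<g$ everywhere, $M_0=0$. But $P(u^0)=g\ne\lambda^0$, so the starting point is not the solution, and yet $M_1<M_0$ is impossible. The assertion on $M$ for $k=0$ in [9, Theorem 5.4] therefore requires a condition on the starting point, such as the one in Theorem 4.4(c). The convergence assertion of that theorem is unaffected.

## REFERENCES

[1] N. F. Armijo, Y. Bello-Cruz, and G. Haeser, *A semi-smooth Newton method for general projection equations applied to the nearest correlation matrix problem*, arXiv:2401.04657, 2024.

[2] J. Y. Bello Cruz, O. P. Ferreira, S. Z. Németh, and L. F. Prudente, *A semi-smooth Newton method for projection equations and linear complementarity problems with respect to the second order cone*, arXiv:1605.09463, 2016.

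[3] X. Chen, Z. Nashed, and L. Qi, *Smoothing methods and semismooth methods for nondifferentiable operator equations*, SIAM J. Numer. Anal., 38 (2000), pp. 1200–1216.

[4] M. Hintermüller, K. Ito, and K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim., 13 (2003), pp. 865–888.

[5] M. Hinze and M. Vierling, *Variational discretization and semi-smooth Newton methods; implementation, convergence and globalization in pde constrained optimization with control constraints*, arXiv:0912.0488, 2009.

[6] K. Ito and K. Kunisch, *The primal-dual active set method for nonlinear optimal control problems with bilateral constraints*, SIAM J. Control Optim., 43 (2004), pp. 357–376.

[7] J. Nečas, *Direct Methods in the Theory of Elliptic Equations*, Springer, Heidelberg, 2012.

[8] A. Schiela, *A simplified approach to semismooth Newton methods in function space*, SIAM J. Optim., 19 (2008), pp. 1417–1432.

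[9] G. Stadler, *Semismooth Newton and augmented Lagrangian methods for a simplified friction problem*, SIAM J. Optim., 15 (2004), pp. 39–62.

[10] M. Ulbrich, *Semismooth Newton methods for operator equations in function spaces*, SIAM J. Optim., 13 (2003), pp. 805–841.
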